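# Uniform Self-Normalized Inference in Possibly Misspecified (Quantile, Expected Shortfall) Regressions under a Sharp Mixing Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoga and Schulz (2025) prove a functional central limit theorem for expanding-window estimators in (quantile, expected shortfall) regressions. It covers one probability level of a correctly specified model and excludes the shortest windows. We prove convergence jointly over all window lengths and a compact set of levels, without assuming that the conditional quantile or expected shortfall is linear. Their mixing and moment conditions are replaced by one weaker condition, which we show cannot be relaxed. Self-normalized tests therefore need no trimming parameter. We also obtain asymptotically exact simultaneous confidence bands that require no estimate of a density or a long-run covariance.

## 1 Motivation

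Expected shortfall (ES) regressions describe how covariates move the tail mean of an outcome (Dimitriadis and Bayer, 2019; Patton, Ziegel and Chen, 2019). For time series, their asymptotic variances involve both conditional densities and long-run covariances. Hoga and Schulz (2025), henceforth HS, avoid estimating these by the self-normalization (SN) of Shao (2010). The basis is their Theorem 2, a functional central limit theorem (FCLT) for a two-step ES estimator computed from the first $\lfloor ns\rfloor$ observations, $s\in[\epsilon,1]$.

This paper strengthens that theorem in four ways.

1. **The limit is uniform in the probability level.** Whether a predictor matters anywhere in a tail is a question about many levels at once.
2. **The model may be misspecified.** This matters especially when several levels are considered. If the non-constant regressors have full support, exactly linear conditional quantiles must have equal slopes, since otherwise they would cross.
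3. **There is no trimming.** Convergence holds for $s\in[0,1]$.
4. **The dependence condition is sharp.** We need only the condition of Doukhan, Massart and Rio (1994) on an envelope of the scores. In the setting of HS, it lowers the required moments of the regressors from $3r$ to $r$. For every mixing rate and square-integrable tail that violate it, we construct a model in which the ES estimator is not $\sqrt n$-consistent.

Like HS, we allow heterogeneously distributed data.

The closest later work is Chen et al. (2026), who develop inference uniformly over levels for quantile regression (QR). They assume a correct model, strict stationarity and geometric $\beta$-mixing, and they take the uniform linear representation of the estimator as an assumption. They do not treat ES regressions, and for a continuum of levels they estimate the long-run covariance kernel consistently. Zhang and Shao (2026) obtain pivotal tests for functional parameters by sample splitting, assuming a two-parameter FCLT. Fan, Glynn and Pelger (2018) prove FCLTs for the ES without covariates. Full-sample theory at a single level is given by Bayer and Dimitriadis (2022), who allow misspecification, and by Cai, Tan and He (2026) for autoregressive models. We know of no earlier FCLT for ES regression estimators that is joint in window length and level.

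The main difficulty is to control weighted empirical processes indexed by half-spaces. General results under $\alpha$-mixing need faster mixing than we assume (Andrews and Pollard, 1994; Mohr, 2020; Scholze and Steland, 2024; see also arXiv:2612.26461 for geometric rates). The results of Rio (2017) and Bücher (2015) for rates $h^{-a}$, $a>1$, concern distribution functions. We therefore prove the required maximal inequality. Its ingredients are:

- the inequality of Hoffmann-Jørgensen (1974), adapted to mixing much as Bücher (2015) adapts Ottaviani's;
- Rio's (2017) covariance and coupling inequalities;
- Ossiander's (1987) chaining;
- the little Grothendieck theorem and the cutting lemma of discrete geometry. Related geometric brackets for half-spaces appear in Braverman et al. (2021).

Section 2 treats QR, which is the first step of the ES estimator. Section 3 contains the main theorem and its converse, and Section 4 concludes. All proofs are in the Appendix.

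## 2 Quantile Regressions

### 2.1 The Linear Quantile Approximation

We observe $Y_t\in\mathbb R$ and $X_t\in\mathbb R^k$, $t\ge1$. Let $\mathcal T\subset(0,1)$ be compact; a single point is allowed. Put $\psi_\tau(u)=\tau-1\{u\le0\}$ and $\rho_\tau(u)=u\psi_\tau(u)$. The parameter is a continuous function $\alpha_0:\mathcal T\to\mathbb R^k$ such that, for all $t$ and $\tau$,
$$
Y_t=X_t'\alpha_0(\tau)+\varepsilon_t(\tau),\qquad E\big[\psi_\tau(\varepsilon_t(\tau))X_t\big]=0. \tag{1}
$$
A linear conditional quantile implies (1) under Assumption 1 below. For stationary data, (1) is just the first-order condition for the best linear approximation under the loss $\rho_\tau$, as in Angrist, Chernozhukov and Fernández-Val (2006).

Let $\hat\alpha_j(\tau)$ minimize $\sum_{t\le j}\rho_\tau(Y_t-X_t'a)$ over $a$. Among several minimizers, take the one of smallest Euclidean norm. It lies in the span of $X_1,\dots,X_j$ and has no larger loss than $a=0$, so $\sup_\tau\|\hat\alpha_j(\tau)\|<\infty$ for every $j$. Write $\hat\alpha(s,\tau)=\hat\alpha_{\lfloor ns\rfloor}(\tau)$, read as zero for an empty window.

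### 2.2 Uniform Self-Normalized Inference in QR

In this section, $H_t=\|X_t\|$.

**Assumption 1 (Conditional Density).** There are $d,\bar f>0$ and a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that the following holds for all $t$ and $\tau$. Given $X_t$, the error $\varepsilon_t(\tau)$ has a density $f_{t,\tau}\le\bar f$ on $[-d,d]$, and $|f_{t,\tau}(x)-f_{t,\tau}(0)|\le\omega(|x|)$ there.

**Assumption 2 (Serial Dependence and Tails).** The $\alpha$-mixing coefficients of $\{(Y_t,X_t)\}$ are bounded by a nonincreasing sequence $\gamma(h)$ with $\gamma(0)=1$. There is a nonincreasing $q:(0,1)\to[1,\infty)$ with $P\{H_t>q(u)\}\le u$ for all $t,u$, and
$$
\Lambda:=\sum_{h=0}^\infty\int_0^{\gamma(h)}q(u)^2\,du<\infty. \tag{2}
$$

**Assumption 3 (Heterogeneity).**

(i) $n^{-1}\sum_{t\le n}E[f_{t,\tau}(0)X_tX_t']\to D(\tau)$ uniformly on $\mathcal T$, where $D$ is continuous and positive definite.

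(ii) For $z_t(\tau)=\psi_\tau(\varepsilon_t(\tau))X_t$ and all $\tau,\tau'$, the matrix $n^{-1}\operatorname{Cov}\big(\sum_{t\le n}z_t(\tau),\sum_{t\le n}z_t(\tau')\big)$ has a limit $\Gamma(\tau,\tau')$.

For i.i.d. data, (2) amounts to $EH_t^2<\infty$. For bounded $H_t$, it amounts to summable mixing coefficients. If $\sup_tEH_t^r<\infty$ and the mixing size is $-r/(r-2)$, as in HS, it holds with $q(u)=Cu^{-1/r}$. Under strict stationarity, the limits in Assumption 3 exist automatically.

Below, $\Rightarrow$ denotes weak convergence in the space of bounded functions on $[0,1]\times\mathcal T$ with the supremum norm.

**Theorem 1.** *Under Assumptions 1–3, $\sup_\tau\|\hat\alpha_j(\tau)-\alpha_0(\tau)\|\to0$ almost surely, and*
$$
\max_{j\le n}\sup_{\tau\in\mathcal T}\Big\|j[\hat\alpha_j(\tau)-\alpha_0(\tau)]-D(\tau)^{-1}\sum_{t\le j}z_t(\tau)\Big\|=o_P(\sqrt n).
$$
*Moreover,*
$$
s\sqrt n\,[\hat\alpha(s,\tau)-\alpha_0(\tau)]\Rightarrow D(\tau)^{-1}\mathbb W(s,\tau),
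$$
*where $\mathbb W$ is a continuous centered Gaussian process with covariance $(s\wedge s')\Gamma(\tau,\tau')$.*

**Proof:** See Appendix A.

**Corollary 1.** *Let $\vartheta_0=R\alpha_0$ and $\hat\vartheta=R\hat\alpha$ for a matrix $R$ with $p$ rows. Let $\Omega(\tau)$ be the asymptotic covariance matrix of $\sqrt n[\hat\vartheta_n(\tau)-\vartheta_0(\tau)]$. Under Assumptions 1–3 the following hold.*

*(i) Fix and suppress a level $\tau$ at which $\Omega(\tau)$ is nonsingular. For $\epsilon\in[0,1)$, put $\mathcal S_n=n^{-2}\sum_{n\epsilon<j\le n}j^2(\hat\vartheta_j-\hat\vartheta_n)(\hat\vartheta_j-\hat\vartheta_n)'$. Then, for a standard $p$-variate Brownian motion $W$,*
$$
n(\hat\vartheta_n-\vartheta_0)'\mathcal S_n^{-1}(\hat\vartheta_n-\vartheta_0)\overset d\to W(1)'\Big\{\int_\epsilon^1[W(s)-sW(1)][W(s)-sW(1)]'ds\Big\}^{-1}W(1).
$$

*(ii) Let $p=1$ and $\Omega\not\equiv0$. Fix $0<s_1<\dots<s_{J+1}=1$, and let $\Delta_{(1)}\le\dots\le\Delta_{(J)}$ be the ordered values of*
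$$
\Delta_i=\frac{\sup_\tau|\hat\vartheta(s_i,\tau)-\hat\vartheta(s_{i+1},\tau)|}{\sqrt{1/s_i-1/s_{i+1}}},\qquad i=1,\dots,J.
$$
*Then, for $i=1,\dots,J$,*
$$
P\big\{|\hat\vartheta_n(\tau)-\vartheta_0(\tau)|\le\Delta_{(i)}\text{ for all }\tau\in\mathcal T\big\}\to\frac{i}{J+1}.
$$

**Proof:** See Appendix A.

With $\epsilon=0$, the test in (i) has no tuning parameter. In (ii), twenty expanding-window estimates give the asymptotically exact 95% band $\hat\vartheta_n(\tau)\pm\max_{i\le19}\Delta_i$. Suprema of SN statistics over a continuum generally have non-pivotal limits (Chen et al., 2026; Zhang and Shao, 2026), and (ii) avoids this by using only a rank. The rank argument is that of Monte Carlo tests (Dwass, 1957). Canay, Romano and Shaikh (2017) use asymptotic symmetries of subsample estimators in a similar spirit.

## 3 Expected Shortfall Regressions

### 3.1 The Linear ES Approximation

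In addition to (1), let $\beta_0:\mathcal T\to\mathbb R^k$ be continuous and satisfy, for all $t$ and $\tau$,
$$
Y_t=X_t'\beta_0(\tau)+\xi_t(\tau),\qquad E[z_t^*(\tau)]=0,\quad\text{where } z_t^*(\tau)=1\{\varepsilon_t(\tau)>0\}\xi_t(\tau)X_t. \tag{3}
$$
This holds if the conditional quantile and the conditional upper ES are both linear. For stationary data in general, (3) defines the best linear predictor of $Y_t$ among quantile exceedances.

We use the estimator of HS: $\hat\beta_j(\tau)$ is the minimizer, of smallest norm, of
$$
b\mapsto\sum_{t\le j}1\{Y_t>X_t'\hat\alpha_j(\tau)\}(Y_t-X_t'b)^2 .
$$
For each $j$ it takes finitely many values as $\tau$ varies. Put $\hat\beta(s,\tau)=\hat\beta_{\lfloor ns\rfloor}(\tau)$ and
$$
m_t(\tau)=\varepsilon_t(\tau)-\xi_t(\tau)=X_t'[\beta_0(\tau)-\alpha_0(\tau)].
$$

### 3.2 Uniform Self-Normalized ES Inference

**Assumption 2\* (Serial Dependence and Tails).** Assumption 2 holds with
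$$
H_t=\|X_t\|\big(1+\sup\nolimits_\tau|\varepsilon_t(\tau)|+\sup\nolimits_\tau|\xi_t(\tau)|\big).
$$

**Assumption 3\* (Heterogeneity).** Assumption 3 holds, and its part (ii) also holds for the stacked vector $(z_t',z_t^{*\prime})'$, with limit $\bar\Gamma$. Uniformly on $\mathcal T$,
$$
\frac1n\sum_{t\le n}E[1\{\varepsilon_t(\tau)>0\}X_tX_t']\to G(\tau),\qquad \frac1n\sum_{t\le n}E[m_t(\tau)f_{t,\tau}(0)X_tX_t']\to M(\tau),
$$
where $G$ and $M$ are continuous and $G$ is positive definite.

The following is the main result.

**Theorem 2.** *Under Assumptions 1, 2\* and 3\*, $\sup_\tau\|\hat\beta_j(\tau)-\beta_0(\tau)\|\to0$ almost surely, and*
$$
\max_{j\le n}\sup_{\tau\in\mathcal T}\Big\|j[\hat\beta_j(\tau)-\beta_0(\tau)]-G(\tau)^{-1}\sum_{t\le j}\big[z_t^*(\tau)+M(\tau)D(\tau)^{-1}z_t(\tau)\big]\Big\|=o_P(\sqrt n).
$$
*Jointly with the convergence in Theorem 1,*
$$
s\sqrt n\,[\hat\beta(s,\tau)-\beta_0(\tau)]\Rightarrow G(\tau)^{-1}\big[\mathbb W_*(s,\tau)+M(\tau)D(\tau)^{-1}\mathbb W(s,\tau)\big],
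$$
*where $(\mathbb W',\mathbb W_*')'$ is a continuous centered Gaussian process with covariance $(s\wedge s')\bar\Gamma(\tau,\tau')$.*

**Proof:** See Appendix B.

The assumptions of HS imply ours with $\mathcal T=\{\tau\}$ and, in their notation, $G=(1-\tau)D_*$. To compare moments, note that in a correct model $m_t\ge0$, and $\xi_t\le-m_t$ with conditional probability $\tau$. Thus $\tau m_t\le E[|\xi_t|\mid X_t]$. By Jensen's inequality, $EH_t^r$ is bounded as soon as $E\|X_t\|^r$ and $E\|\xi_tX_t\|^r$ are. HS also need a bound on $E\|X_t\|^{3r}$ and a Lipschitz density.

One sign differs. As printed, the matrix $K$ of HS equals $-M$, so it cannot be positive definite as they assume. Their variance formula agrees with ours once $K$ is read as $M$.

**Corollary 2.** *Under the assumptions of Theorem 2, Corollary 1 holds for $\vartheta_0=R(\alpha_0',\beta_0')'$ and $\hat\vartheta=R(\hat\alpha',\hat\beta')'$.*

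**Proof:** Use Theorem 2 in the proof of Corollary 1. ∎

### 3.3 Sharpness of the Dependence Condition

Doukhan, Massart and Rio (1994) and Bradley (1997) show that (2) is essentially optimal for partial sums. The next result shows that it is the exact boundary for the ES estimator, among conditions on the mixing rate and the tail of $H_t$. Multiplying $q$ by a constant does not affect (2).

**Theorem 3.** *Let $\gamma(h)\downarrow0$ with $\gamma(0)=1$, and let $q\ge1$ be nonincreasing and square integrable. Suppose that the series in (2) diverges. Then there is a strictly stationary, correctly specified model with $X_t=1$ and $\mathcal T=\{1/2\}$ such that:*

- *Assumption 1 holds and $D,G>0$;*
- *the mixing coefficients are at most $\gamma(h)$, and $P\{H_t>Cq(u)\}\le u$ for some $C$, with $H_t$ as in Assumption 2\*;*
- *$\sqrt n(\hat\beta_n-\beta_0)$ is not bounded in probability.*

**Proof:** See Appendix B.

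## 4 Conclusion

The mixing and tail condition needed for one ES estimate at one level already gives a Gaussian limit over all expanding windows and a compact set of levels, whether or not the linear model is correct. This justifies untrimmed SN tests and simultaneous bands built from recursive estimates alone. The results are asymptotic, with a fixed number of regressors and levels bounded away from 0 and 1. We have not studied the finite-sample behavior of the bands.

# Appendix

The letter $C$ denotes constants that may change between occurrences. The probability space is complete, so the suprema below are measurable. Put $\ell(u)=\#\{h\ge0:\gamma(h)>u\}$. Then $\Lambda=\int_0^1\ell q^2$, $h\gamma(h)\le\Lambda$, and $\{H_t^2\}$ is uniformly integrable.

Let $Q_U$ be the upper-tail quantile function of $|U|$. Rio's covariance inequality (Rio, 2017, Theorem 1.1) gives $|\operatorname{Cov}(U,V)|\le4\int_0^{a}Q_UQ_V$ if the mixing coefficient between $U$ and $V$ is at most $a$. Hence, for functions $g_t$ of $(Y_t,X_t)$ with $Q_{g_t}\le\bar q$,
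$$
\operatorname{Var}\Big(\sum_{t\in B}g_t\Big)\le8\sum_{t\in B}\int_0^1\ell\,\bar q\,Q_{g_t}. \tag{4}
$$
In particular, if $|g_t|\le H_t$, then for every $u\in(0,1)$,
$$
\operatorname{Var}\Big(\sum_{t\in B}g_t\Big)\le\min\Big\{8\Lambda|B|,\ \ 8|B|\int_0^u\ell q^2+8\ell(u)q(u)\sum_{t\in B}E|g_t|\Big\}. \tag{5}
$$

## A Proofs of Theorem 1 and Corollary 1

Define
$$
\Psi_j(v,\tau)=\sum_{t\le j}\psi_\tau(\varepsilon_t(\tau)-X_t'v)X_t,\qquad \Psi_j^*(v,\tau)=\sum_{t\le j}1\{\varepsilon_t(\tau)>X_t'v\}\xi_t(\tau)X_t,
$$
and
$$
\mathcal R(n,r)=\max_{j\le n}\sup_{\tau,\ \|v\|\le r}\|\Psi_j(v,\tau)-\Psi_j(0,\tau)+jD(\tau)v\|.
$$
Define $\mathcal R^*$ likewise, with $\Psi^*$ and $-M$ in place of $\Psi$ and $D$. We need two lemmas, which are proved in Appendix D.

**Lemma 1.** *Under the assumptions of Theorem 1,*
$$
E\max_{j\le n}\sup_\tau\|\Psi_j(0,\tau)\|\le C\sqrt n\qquad\text{and}\qquad n^{-1/2}\Psi_{\lfloor ns\rfloor}(0,\tau)\Rightarrow\mathbb W(s,\tau).
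$$
*Under those of Theorem 2, the same holds for $(\Psi,\Psi^*)$, with limit $(\mathbb W,\mathbb W_*)$.*

**Lemma 2.** *Under the assumptions of Theorem 1, for each $\eta>0$ there are $\delta>0$ and $n_0$ such that*
$$
E(\mathcal R(n,r)-\eta nr)_+\le\eta\sqrt n\qquad\text{for all } 0<r\le\delta,\ n\ge n_0.
$$
*Under those of Theorem 2, the same holds for $\mathcal R+\mathcal R^*$.*

**Proof of Theorem 1:** Let $\lambda_0>0$ be the smallest eigenvalue of $D$ over $\mathcal T$, and put $\hat v_j=\hat\alpha_j-\alpha_0$. We suppress $\tau$; all bounds are uniform in it.

*Step 1: Convexity.* We use a gradient form of the standard convexity argument (cf. Pollard, 1991). For $j\le N$, we claim that
$$
\|\Psi_j(0)\|+\mathcal R(N,r)<j\lambda_0r\quad\Longrightarrow\quad\|\hat v_j\|<r\ \text{ and }\ \|j\hat v_j-D^{-1}\Psi_j(0)\|\le\mathcal R(N,r)/\lambda_0. \tag{A.1}
$$
Put $v^\circ=(jD)^{-1}\Psi_j(0)$ and $e=\mathcal R(N,r)/(j\lambda_0)$, so that $\|v^\circ\|+e<r$. Suppose $\|\hat v_j-v^\circ\|>e$. Choose $v$ strictly between $v^\circ$ and $\hat v_j$ with $e<\|v-v^\circ\|<r-\|v^\circ\|$.

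The vector $-\Psi_j(v)$ is a subgradient at $v$ of the convex loss minimized by $\hat v_j$. Hence $\Psi_j(v)'(\hat v_j-v)\ge0$, and so $\Psi_j(v)'(v-v^\circ)\ge0$. But the definition of $\mathcal R$ gives
$$
\Psi_j(v)'(v-v^\circ)\le j\lambda_0\|v-v^\circ\|\,(e-\|v-v^\circ\|)<0.
$$
This contradiction proves (A.1).

*Step 2: Strong consistency.* Let $N$ run through the powers of two. Lemma 1 and the Borel–Cantelli lemma give $\sup_\tau\|\Psi_j(0)\|=o(j)$ almost surely. Apply Lemma 2 with $\eta=\lambda_0/16$ and fix $r\le\delta$. Then $P\{\mathcal R(N,r)>\lambda_0Nr/8\}\le1/(r\sqrt N)$, which is summable. Almost surely, (A.1) therefore applies for all large $N$ and all $N/2<j\le N$. As $r$ is arbitrary, $\sup_\tau\|\hat v_j\|\to0$.

*Step 3: Long windows.* Fix $c,\eta>0$ and take $\delta$ from Lemma 2. For powers of two $N\in[c\sqrt n/\delta,2n)$, put $r_N=c\sqrt n/N$, and let $e_n=\max_N\mathcal R(N,r_N)$. For large $n$,
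$$
Ee_n\le\eta c\sqrt n+\eta\sum_N\sqrt N\le\eta(c+5)\sqrt n. \tag{A.2}
$$
Consider the event
$$
\mathcal E_n=\Big\{\max_{j\le n}\sup_\tau\|\Psi_j(0)\|+e_n<c\lambda_0\sqrt n/2\Big\}.
$$
Its complement has probability at most $C[1+\eta(c+5)]/c$. On $\mathcal E_n$, (A.1) applies to each $j\in[c\sqrt n/\delta,n]$, with $N/2<j\le N$ and $r=r_N$. It gives
$$
\|\hat v_j\|<r_N,\qquad\|j\hat v_j-D^{-1}\Psi_j(0)\|\le e_n/\lambda_0. \tag{A.3}
$$

*Step 4: Short windows.* Both $j\sup_\tau\|\hat v_j\|$ and $\sup_\tau\|\Psi_j(0)\|$ are finite for each $j$ and are $o(j)$ almost surely. Their maxima over $j<c\sqrt n/\delta$ are therefore $o(\sqrt n)$ almost surely. Letting $n\to\infty$, then $\eta\to0$, then $c\to\infty$ proves the linear representation.

Finally, $|s\sqrt n-\lfloor ns\rfloor/\sqrt n|\le n^{-1/2}$ and $\sup_{j,\tau}\|\hat v_j\|<\infty$ almost surely. The weak limit now follows from Lemma 1. ∎

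**Proof of Corollary 1:** We have $\mathbb G_n(s,\tau):=s\sqrt n[\hat\vartheta(s,\tau)-\vartheta_0(\tau)]\Rightarrow\mathbb G(s,\tau)$, a continuous Gaussian process with covariance of the form $(s\wedge s')\Omega(\tau,\tau')$.

(i) The matrix $\mathcal S_n$ is a Riemann sum of the outer products of $\mathbb G_n(s)-s\mathbb G_n(1)$, and $\mathbb G$ has the law of $\Omega^{1/2}W$. Apply the extended continuous mapping theorem and cancel $\Omega^{1/2}$.

(ii) The process $\mathbb G(s,\tau)/s$ has covariance $\min(1/s,1/s')\Omega(\tau,\tau')$, so it is Brownian in the time $1/s$. Put $\Delta_0=\sup_\tau|\hat\vartheta_n(\tau)-\vartheta_0(\tau)|$. Then $\sqrt n(\Delta_0,\dots,\Delta_J)$ converges in distribution to $J+1$ independent copies of $\sup_\tau|\mathbb G(1,\tau)|$. The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution (Tsirelson, 1975). Hence the limiting rank of $\Delta_0$ is uniform on $\{1,\dots,J+1\}$. ∎

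## B Proofs of Theorems 2 and 3

Put $\hat G_j(\tau)=j^{-1}\sum_{t\le j}1\{Y_t>X_t'\hat\alpha_j(\tau)\}X_tX_t'$. The next lemma is proved in Appendix D.

**Lemma 3.** *Under the assumptions of Theorem 2, $\sup_\tau\|\hat G_j(\tau)-G(\tau)\|\to0$ almost surely.*

**Proof of Theorem 2:** The normal equations read $j\hat G_j(\hat\beta_j-\beta_0)=\Psi_j^*(\hat v_j)$. Hence, if $j\le N$ and $\|\hat v_j\|\le r$,
$$
\|j\hat G_j(\hat\beta_j-\beta_0)-\Psi_j^*(0)-jM\hat v_j\|\le\mathcal R^*(N,r). \tag{B.1}
$$
As in Step 2 above, $\sup_\tau\|\Psi_j^*(0)\|=o(j)$ almost surely. Likewise, for each small $r$, almost surely $\mathcal R^*(N,r)\le Nr$ for all large powers of two $N$. Divide (B.1) by $j$, use Theorem 1 and Lemma 3, and let $r\to0$. This proves strong consistency.

Now repeat Step 3 with $e_n=\max_N(\mathcal R+\mathcal R^*)(N,r_N)$, which still satisfies (A.2). On $\mathcal E_n$, (A.3) and (B.1) give
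$$
\|j\hat G_j(\hat\beta_j-\beta_0)-\Psi_j^*(0)-MD^{-1}\Psi_j(0)\|\le Ce_n,\qquad c\sqrt n/\delta\le j\le n.
$$
Uniformly over these $j$, we have $\hat G_j^{-1}\to G^{-1}$ by Lemma 3, and $\Psi_j^*(0)+MD^{-1}\Psi_j(0)=O_P(\sqrt n)$ by Lemma 1. Shorter windows are handled by strong consistency, exactly as in Step 4. Taking limits in the same order proves the representation, and Lemma 1 gives the joint weak limit. ∎

**Proof of Theorem 3:** *Step 1: A slowly mixing sequence.* Take a Poisson process on $\mathbb Z\times(0,1)$ with intensity $du/(3\ell(u))$ at each integer. Give its points independent symmetric signs. A point $(s,u)$ is *active* at the dates $s,\dots,s+\ell(u)-1$. At each date, the active point with the smallest mark $u$ *leads*. Let $W_t$ be the leader's sign times $q(u)$, and put $W_t=0$ if no point is active.

The sequence $\{W_t\}$ is stationary. The marks active at a given date form a Poisson process with intensity $du/3$, so $P\{|W_t|>q(u)\}\le u$.

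A point active at both $t$ and $t+h$ has $\ell(u)>h$, that is, $u<\gamma(h)$. Such a point exists with probability at most $\gamma(h)/3$. After all such points are deleted, the past up to $t$ and the future from $t+h$ on depend on disjoint parts of the Poisson process and are independent. The mixing coefficients are therefore at most $3\cdot\gamma(h)/3$.

Given the points, $\sum_{t=1}^nW_t$ is a Rademacher sum. Its conditional variance is $\sigma_n^2=\sum q(u)^2T_n(s,u)^2$, where $T_n(s,u)$ counts the dates in $[1,n]$ at which $(s,u)$ leads. A point added to the process leads at each of its active dates with probability at least $e^{-1/3}$. Keep only the points with $u>\delta$ and $1\le s\le n-\ell(\delta)$. The ergodic theorem, Mecke's formula and Jensen's inequality give
$$
\liminf_n\frac{\sigma_n^2}{n}\ge\int_\delta^1q(u)^2\,\frac{e^{-2/3}\ell(u)^2}{3\ell(u)}\,du\quad\text{almost surely}.
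$$
The right side diverges as $\delta\to0$. By the Paley–Zygmund inequality, $|\sum_{t=1}^nW_t|\ge\sigma_n/2$ with conditional probability at least $3/16$. So $n^{-1/2}\sum_{t=1}^nW_t$ is not tight. Since $\{W_t^+\}$ and $\{W_t^-\}$ have the same law, $n^{-1/2}\sum_{t=1}^n(W_t^+-EW_t^+)$ is not tight either.

*Step 2: The regression.* Let $e_t$ be i.i.d. uniform on $(-1,1)$ and independent of $\{W_t\}$. Put
$$
Y_t=e_t+1\{e_t>1/2\}W_t^+.
$$
The median is zero, the density equals $1/2$ on $[-1/2,1/2]$, and $\beta_0=(1+EW_t^+)/2$. The mixing bound carries over, and $H_t\le C(1+|W_t|)$.

With probability tending to one, $\{Y_t\}$ and $\{e_t\}$ have the same sample median and the same $n/2+O(1)$ exceedances. By Theorem 2, the ES estimator computed from $\{e_t\}$ is $1/2+O_P(n^{-1/2})$. Also, $\sum_{t=1}^n(1\{e_t>1/2\}-1/4)W_t^+$ has variance $O(n)$. Therefore
$$
\sqrt n(\hat\beta_n-\beta_0)=\frac1{2\sqrt n}\sum_{t=1}^n(W_t^+-EW_t^+)+O_P(1),
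$$
which is not tight. ∎

## C A Maximal Inequality for Weighted Half-Spaces

This section uses only Assumption 2. Constants and $o(\cdot)$ terms depend only on $\gamma$, $q$, $k$ and the exponent $A$ introduced below. Since Assumption 2 is preserved by time shifts, results stated for $\{1,\dots,n\}$ hold on any interval of $n$ dates.

Let $\chi_t$ be functions of $(Y_t,X_t)$ with values in a finite-dimensional seminormed space, and suppose $\|\chi_t\|\le H_t$. For an interval $B$ of dates, put
$$
S_B=\sum_{t\in B}(\chi_t-E\chi_t),\qquad S_B^*=\max_{B'\subset B\text{ an interval}}\|S_{B'}\|.
$$

We first record an inequality of Hoffmann-Jørgensen type. Let $V_1,\dots,V_K$ be random vectors such that, for each $i$, the mixing coefficient between $(V_1,\dots,V_i)$ and $(V_{i+2},\dots,V_K)$ is at most $\bar\gamma$. Put $T=\max_{i\le j}\|V_i+\dots+V_j\|$. Then
$$
P\{T>4\lambda+4b,\ \max\nolimits_i\|V_i\|\le b\}\le P\{T>\lambda\}^2+(K-1)\bar\gamma. \tag{C.1}
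$$
To see this, let $E_i$ be the event that $i$ is the first index with $\|V_1+\dots+V_i\|>\lambda$. Let $F_i$ be the event that $\|V_{i+2}+\dots+V_j\|>\lambda$ for some $j$. If $\max_i\|V_i\|\le b$ and no $E_i\cap F_i$ occurs, every initial sum has norm at most $2\lambda+2b$, so $T\le4\lambda+4b$. Now sum the bounds $P(E_i\cap F_i)\le P(E_i)P\{T>\lambda\}+\bar\gamma$ over $i<K$, and use $\sum_iP(E_i)\le P\{T>\lambda\}$.

**Lemma 4.** *There is a bounded nonincreasing function $\kappa$ with $\kappa(\infty)=0$, depending only on $\gamma$ and $q$, such that for all $B$ and $\lambda>0$,*
$$
E\big[S_B^{*2}1\{S_B^*>\lambda\}\big]\le C(ES_B^*)^4/\lambda^2+|B|\kappa(\lambda).
$$

**Proof:** Put $\bar\chi_t=\chi_t-E\chi_t$. The tail quantile function of $\|\bar\chi_t\|$ is at most $q_1=q+\int_0^1q$. Define
$$
\phi(\lambda)=3\int_0^1q_1\,1\{\ell q_1>\lambda\}.
$$
Then $\phi$ is nonincreasing and $\int_0^\infty\phi=3\int_0^1\ell q_1^2<\infty$. With $F(\lambda)=P\{S_B^*>\lambda\}$, we claim that
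$$
F(16\lambda)\le F(\lambda)^2+|B|\phi(\lambda)/\lambda. \tag{C.2}
$$
If $\ell q_1>\lambda$ on all of $(0,1)$, this follows from Markov's inequality. Otherwise take $u$ with $\ell(u)q_1(u)\le\lambda$ and put $h=\lfloor\lambda/q_1(u)\rfloor$. Then $h\ge\ell(u)\ge1$, so $\gamma(h)\le u$ and $h\ge\lambda/(2q_1(u))$.

Cut $B$ into pieces of length $h$, the last possibly shorter, and let $V_i$ be the sum of $\bar\chi_t$ over piece $i$. Outside an event of probability at most $|B|\lambda^{-1}\int_0^uq_1$, we have $\sum_{t\in B}(\|\bar\chi_t\|-q_1(u))_+\le\lambda$. In that case every sum within a piece has norm at most $2\lambda$, and $S_B^*\le T+4\lambda$. Apply (C.1) with $b=2\lambda$, noting that $T\le S_B^*$ and
$$
(K-1)\gamma(h)\le|B|u/h\le2|B|\lambda^{-1}\int_0^uq_1.
$$
Taking the infimum over admissible $u$ proves (C.2).

Apply (C.2) twice, and use $F\le1$ and $F(\lambda)\le ES_B^*/\lambda$. This gives
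$$
F(256\lambda)\le2(ES_B^*/\lambda)^4+3|B|\phi(\lambda)/\lambda.
$$
The expectation in the lemma equals $\lambda^2F(\lambda)+2\int_\lambda^\infty xF(x)\,dx$. The result follows with $\kappa(\lambda)=C\int_{\lambda/512}^\infty\phi$. ∎

From now on, cut $\{1,\dots,n\}$ into $K=\lfloor n^{1/4}\rfloor$ consecutive blocks $B_i$ whose lengths differ by at most one. With $\bar\gamma=\gamma(\lfloor n/K\rfloor)$, we have $K\bar\gamma\le2\Lambda n^{-1/2}$.

**Lemma 5.** *Let $N\le n^A$. For $a\le N$, let $\zeta_{i,a}$ be real functions of the observations in $B_i$, with $|\zeta_{i,a}|\le b$ and $\sum_iE\zeta_{i,a}^2\le\sigma^2$. Then*
$$
E\max_{a\le N}\max_{j\le K}\Big|\sum_{i\le j}(\zeta_{i,a}-E\zeta_{i,a})\Big|\le C\big(\sigma\sqrt{\log2N}+b\log2N\big).
$$

**Proof:** We may assume that $n$ is large. Let $T_a$ be the largest absolute sum of $\zeta_{i,a}-E\zeta_{i,a}$ over consecutive $i$.

We use Rio's coupling (Rio, 2017, Lemma 5.2). Suppose $|\zeta|\le b$ and the mixing coefficient between $\zeta$ and a $\sigma$-field $\mathcal F$ is at most $\bar\gamma$. Then one can construct, from $\mathcal F$, $\zeta$ and an independent uniform variable, a copy $\tilde\zeta$ of $\zeta$ that is independent of $\mathcal F$ and satisfies $E|\zeta-\tilde\zeta|\le4b\bar\gamma$.

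For each $a$, apply this successively along the odd blocks and along the even blocks. Bernstein's maximal inequality for independent variables then gives $T_a\le T_a'+T_a''$, where
$$
P\{T_a'>C(\sigma\sqrt x+bx)\}\le4e^{-x}\quad(x>0),\qquad ET_a''\le8Kb\bar\gamma\le Cbn^{-1/2}.
$$
A union bound proves the lemma for $N\le\sqrt n$.

For $N>\sqrt n$, write $T_I=\max_{a\in I}T_a$. The last display shows that
$$
P\{T_I>\lambda\}\le n^{-1/4} \tag{C.3}
$$
for singletons $I$ and $\lambda=\lambda_1:=C(\sigma\sqrt{\log n}+b\log n)\ge2b$.

Suppose (C.3) holds at some $\lambda\ge2b$ for all sets of size at most $N_1$. By (C.1) in the maximum norm, these sets satisfy $P\{T_I>8\lambda\}\le Cn^{-1/2}$. A union bound then gives (C.3) at $8\lambda$ for all sets of size at most $N_1\lfloor n^{1/5}\rfloor$. After $\lceil6A\rceil$ repetitions, (C.3) holds for the whole index set at $C\lambda_1$. Since $T_I\le2Kb$, we get $ET_I\le C\lambda_1+2b$. Finally, $\log n\le2\log N$. ∎

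**Lemma 6.** *If $\chi_t\in\mathbb R^N$ with the maximum norm and $N\le|B|^A$, then $ES_B^*\le C|B|^{0.55}$.*

**Proof:** Say that $\theta$ is *valid* if the bound holds with exponent $\theta$ for every $A$. Clearly $1$ is valid. It suffices to show that $\theta-0.05$ is valid whenever $\theta\ge0.6$ is.

Let $B=\{1,\dots,n\}$ with $n$ large, and put $v_i=S_{B_i}^*$. Since $N\le|B_i|^{2A}$, we have $Ev_i\le Cn^{3\theta/4}$. Put $b=\sqrt n+n^{1/16+3\theta/4}$. By Lemma 4,
$$
\sum_iE[v_i1\{v_i>b\}]\le C\big(n^{1/4+3\theta}/b^2+n\big)/b\le Cb.
$$
In particular, $E\max_iv_i\le Cb$. Incomplete blocks and the centered terms $S_{B_i}1\{v_i>b\}$ thus contribute at most $Cb$ to $ES_B^*$. Apply Lemma 5 to the coordinates of $S_{B_i}1\{v_i\le b\}$, with $\sigma^2=8\Lambda n$ from (5). This gives $ES_B^*\le Cb\log n\le Cn^{\theta-0.05}$. ∎

**Lemma 7.** *Let $w_t,y_t\in\mathbb R$ and $U_t\in\mathbb R^{k+1}$ be functions of $(Y_t,X_t)$ with $|w_t|\le H_t$. Put*
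$$
g_t(a)=w_t1\{y_t>U_t'a\},\qquad \mathbb S_j(a)=\sum_{t\le j}[g_t(a)-Eg_t(a)].
$$
*For all $A,\eta>0$ there are $\delta>0$ and $n_0$, depending only on $\gamma,q,k,A,\eta$, with the following property. If $n\ge n_0$ and $\mathcal A\subset\mathbb R^{k+1}$ has at most $n^A$ points, then*
$$
E\max_{j\le n}\max_{(a,a')\in\mathcal D}|\mathbb S_j(a)-\mathbb S_j(a')|\le\eta\sqrt n,
$$
*where $\mathcal D=\{(a,a')\in\mathcal A^2:\sum_{t\le n}E|g_t(a)-g_t(a')|\le\delta n\}$.*

**Proof:** Let $\mathcal C$ be the finite set of patterns $c=(1\{y>u'a\})_{a\in\mathcal A}$, as $(y,u)$ ranges over $\mathbb R^{k+2}$. Let $c(t)$ be the pattern of $(y_t,U_t)$. For $I\subset\mathcal A$, let $\partial I$ be the set of patterns that are not constant on $I$.

*Step 1: Partitions.* For every finite measure $\mu$ on $\mathcal C$, there are nested partitions $\mathcal P_0=\{\mathcal A\},\mathcal P_1,\dots$ of $\mathcal A$ with
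$$
\mu(\partial I)\le4^{-l}\mu(\mathcal C)\ \ (I\in\mathcal P_l),\qquad\log(2|\mathcal P_l|)\le C\min\{(l+1)^2,\log n\}. \tag{C.4}
$$
This follows from the cutting lemma (Chazelle and Friedman, 1990; Matoušek, 2002, Theorem 6.5.3). Given $N$ hyperplanes in $\mathbb R^{k+1}$ and $1<r\le N$, that lemma covers the space by at most $Cr^{k+1}$ closed, possibly unbounded simplices, the interior of each meeting at most $N/r$ of the hyperplanes.

We may assume that some non-constant pattern has positive mass. Lowering $y$ slightly realizes any non-constant pattern by a hyperplane that avoids $\mathcal A$. Represent each such pattern $c$ by $\lceil J_0\mu(c)/\mu(\mathcal C)\rceil$ distinct small perturbations of this hyperplane, where $J_0\ge|\mathcal C|$ is large. There are at most $2J_0$ hyperplanes in all.

Take $r=2\cdot4^l$ and assign each point of $\mathcal A$ to a simplex containing it. A hyperplane that strictly separates two points of a simplex meets its interior. So each resulting cell $I$ has $\mu(\partial I)\le4^{-l}\mu(\mathcal C)$. The common refinements of the first $l$ such partitions satisfy (C.4).

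Fix a point in each cell, and let $\pi_la$ be the point fixed in the level-$l$ cell of $a$.

*Step 2: Splitting the block sums.* For $x\in\mathbb R^{\mathcal C}$, put
$$
x(a)=\sum_cx_cc_a,\qquad \|x\|_{\mathcal A}=\max_a|x(a)|,\qquad \|x\|_1=\sum_c|x_c|.
$$
Let $L=\log^3n$ and $b=\sqrt n/L$. Equip $\mathbb R^{\mathcal C}$ with the interpolation seminorm
$$
\|x\|=\min_{\nu\in\mathbb R^{\mathcal C}}\{\|\nu\|_1+L\|x-\nu\|_{\mathcal A}\}.
$$
It satisfies $\|x\|_{\mathcal A}\le\|x\|\le\min\{\|x\|_1,L\|x\|_{\mathcal A}\}$.

Let $\chi_t$ have the entry $w_t$ at $c(t)$ and zeros elsewhere. Then $\chi_t(a)=g_t(a)$ and $\|\chi_t\|\le H_t$. Put $v_i=S_{B_i}^*$ in this seminorm. Lemma 6 gives $Ev_i\le CL|B_i|^{0.55}$, so by Lemma 4,
$$
V^2:=\sum_iE[v_i^21\{v_i>b\}]\le CL^6n^{0.9}+n\kappa(b)=o(n).
$$
Since $E\max_iv_i\le b+V=o(\sqrt n)$, we need only consider sums of complete blocks.

If $v_i>b$, let $\nu_i$ be the minimizer of smallest Euclidean norm in the definition of $\|S_{B_i}\|$. Otherwise put $\nu_i=0$. Then
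$$
\sum_iE\|\nu_i\|_1^2\le V^2,\qquad\sum_iE\big\|S_{B_i}1\{v_i>b\}-\nu_i\big\|_{\mathcal A}\le\frac{V^2}{Lb}=o(\sqrt n).
$$
As $ES_{B_i}=0$, it remains to bound the centered partial sums of $\nu_i$ and of $S_{B_i}1\{v_i\le b\}$.

*Step 3: Large blocks.* We may assume $V>0$. Apply Step 1 to $\mu(c)=\sum_iE[\|\nu_i\|_1|\nu_{i,c}|]$, which has mass at most $V^2$. Put $\varrho_l=2^{-l}V$. For $a$ in the cell $I\in\mathcal P_l$, let
$$
O_{i,l}=\sum_{c\in\partial I}|\nu_{i,c}|.
$$
This bounds the oscillation of $\nu_i(\cdot)$ on $I$, is nonincreasing in $l$, and satisfies $\sum_iEO_{i,l}^2\le\mu(\partial I)\le\varrho_l^2$. It vanishes almost surely for large $l$, because $\mathcal C$ is finite.

Put $\theta_{i,l}=1\{O_{i,h}\le\varrho_h\text{ for all }h<l\}$. Then
$$
\nu_i(a)-\nu_i(\pi_0a)=\sum_{l\ge1}\theta_{i,l}[\nu_i(\pi_la)-\nu_i(\pi_{l-1}a)]+\sum_{l\ge0}(\theta_{i,l}-\theta_{i,l+1})[\nu_i(a)-\nu_i(\pi_la)].
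$$

Term $l$ of the first sum depends on $a$ only through its level-$l$ cell. It is bounded by $\varrho_{l-1}$, and its second moments sum over $i$ to at most $\varrho_{l-1}^2$. By Lemma 5, its centered partial sums have expected maximum at most $C(l+1)^2\varrho_l$.

Term $l$ of the second sum is bounded in absolute value by $\bar O_{i,l}=(\theta_{i,l}-\theta_{i,l+1})O_{i,l}$, which also depends only on the cell. Since $\bar O_{i,l}\le O_{i,l}^2/\varrho_l$, we have $\sum_iE\bar O_{i,l}\le\varrho_l$. The centered partial sums of this term are thus at most
$$
\Big|\sum_i(\bar O_{i,l}-E\bar O_{i,l})\Big|+2\varrho_l.
$$
For $l\ge1$ we have $\bar O_{i,l}\le\varrho_{l-1}$, and Lemma 5 again gives the bound $C(l+1)^2\varrho_l$. For $l=0$ there is only one cell, and the expectation is at most $4V$.

Sum over $l$, and note that $\pi_0a=\pi_0a'$. The $\nu_i$ contribute at most $CV=o(\sqrt n)$.

*Step 4: Small blocks.* For $f\in\mathbb R^{\mathcal C}$, consider the nonnegative quadratic form
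$$
\mathcal Q(f)=\sum_i\operatorname{Var}\Big(\sum_{t\in B_i}w_tf_{c(t)}\Big).
$$
By (5), $\mathcal Q(f)\le8\Lambda n\max_cf_c^2$. The little Grothendieck theorem (Pisier, 2012, Section 5) says that a nonnegative quadratic form bounded by $\max_cf_c^2$ is bounded by $(\pi/2)\sum_c\mu(c)f_c^2$ for some probability measure $\mu$. Apply Step 1 afresh with the measure obtained for $\mathcal Q/(8\Lambda n)$. Then the pseudometric
$$
\sigma(a,a')=\Big\{\sum_iE[S_{B_i}(a)-S_{B_i}(a')]^2\Big\}^{1/2}
$$
is at most $C2^{-l}\sqrt n$ within each level-$l$ cell. By the second bound in (5), it is at most $\iota(\delta)\sqrt n$ on $\mathcal D$, where $\iota(\delta)\to0$ as $\delta\to0$.

Let $T_j(a)$ be the centered sum of $S_{B_i}(a)1\{v_i\le b\}$ over $i\le j$. Fix $l_0$. Join $\pi_{l_0}a$ to $a$ through the points $\pi_la$, $l_0<l\le\lceil\log_2n\rceil$. Applying Lemma 5 and (C.4) to each link gives
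$$
E\max_{j,a}|T_j(a)-T_j(\pi_{l_0}a)|\le C(l_0+1)2^{-l_0}\sqrt n+Cb\log^2n.
$$
The pairs $(\pi_{l_0}a,\pi_{l_0}a')$ with $(a,a')\in\mathcal D$ number at most $|\mathcal P_{l_0}|^2$. Lemma 5 therefore also gives
$$
E\max_{j,\mathcal D}|T_j(\pi_{l_0}a)-T_j(\pi_{l_0}a')|\le C(l_0+1)[2^{-l_0}+\iota(\delta)]\sqrt n+Cb\log n.
$$
Here $b\log^2n=o(\sqrt n)$. Choosing $l_0$, then $\delta$, then $n_0$ completes the proof. ∎

We note one consequence. Take $y_t=0$, $U_t$ a fixed unit vector and $\mathcal A=\{\pm U_t\}$, and multiply the weights by a small constant so that $\mathcal D=\mathcal A^2$. Lemma 7 then shows that, for real $\chi_t$ with $|\chi_t|\le H_t$ and every interval $B$,
$$
ES_B^*\le C\sqrt{|B|}. \tag{C.5}
$$

## D Proofs of Lemmas 1–3

For a function $w_t$ of $(Y_t,X_t)$ with $|w_t|\le H_t$, let $\mathbb S_j(a)$ now denote the centered sum of $w_t1\{Y_t>X_t'a\}$ over $t\le j$. Let $\mathcal A_r$ be the closed $r$-neighborhood of $\alpha_0(\mathcal T)$. We first pass from finite index sets to $\mathcal A_r$.

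**Lemma 8.** *Under Assumptions 1 and 2, for each $\eta>0$ there are $\delta>0$ and $n_0$ such that, for $0\le r\le\delta$ and $n\ge n_0$,*
$$
E\Big(\max_{j\le n}\sup_{a,a'\in\mathcal A_r,\ \|a-a'\|\le\delta}|\mathbb S_j(a)-\mathbb S_j(a')|-\eta nr\Big)_+\le\eta\sqrt n. \tag{D.1}
$$
*Moreover, for all sufficiently small $r\ge0$ and all $n$,*
$$
E\Big(\max_{j\le n}\sup_{a\in\mathcal A_r}|\mathbb S_j(a)|-nr\Big)_+\le C\sqrt n. \tag{D.2}
$$

**Proof:** Choose an $n^{-2}$-net in $\mathcal A_r$ with at most $Cn^{2k}$ points. Let $a_*$ be a net point nearest to $a$, and put
$$
I_t(a_*)=1\{Y_t>X_t'a_*-n^{-2}\|X_t\|\}-1\{Y_t>X_t'a_*+n^{-2}\|X_t\|\}.
$$
Then, for $j\le n$,
$$
|\mathbb S_j(a)-\mathbb S_j(a_*)|\le\Big|\sum_{t\le n}\big(|w_t|I_t-E|w_t|I_t\big)\Big|+2\sum_{t\le n}E|w_t|I_t. \tag{D.3}
$$

Take $\tau$ with $\|a_*-\alpha_0(\tau)\|\le r$, and put $r'=r+n^{-2}$. Assumption 1 gives $P\{I_t=1,\ r'\|X_t\|\le d\}\le Cn^{-2}$. By the Cauchy–Schwarz inequality and $\|X_t\|\le H_t$,
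$$
E|w_t|I_t\le C/n+(r'/d)\,E[H_t^21\{H_t>d/r'\}].
$$
For small $\delta$ and large $n$, the last term of (D.3) is therefore at most $C+\eta nr/2$.

Now let $\|a-a'\|\le\delta$ and let $n$ be large. The indicators at $a_*$ and $a_*'$ differ only if $|\varepsilon_t(\tau)|\le4\delta\|X_t\|$, which has probability at most $C\delta$. Their weighted difference thus has mean absolute value at most $C\sqrt\delta$.

Apply Lemma 7 with $y_t=Y_t$ and $U_t=(X_t',\|X_t\|)'$. Use it once with weights $w_t$ and the points $(a_*,0)$, and once with weights $|w_t|$ and the points $(a_*,\pm n^{-2})$. This proves (D.1).

For (D.2), take $\eta=1$ and apply (C.5) at the points of a finite $\delta$-net of $\mathcal A_r$. ∎

The weights in $\Psi^*$ depend on $\tau$, but only through finitely many coefficients. Choose $\tau_1,\dots,\tau_{k'}$, with $k'\le k+1$, such that the vectors $(1,\beta_0(\tau_i)')$ form a basis of the span of $\{(1,\beta_0(\tau)'):\tau\in\mathcal T\}$. Then
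$$
\xi_t(\tau)X_t=\sum_{i\le k'}c_i(\tau)\,\xi_t(\tau_i)X_t \tag{D.4}
$$
with continuous deterministic functions $c_i$, and $\|\xi_t(\tau_i)X_t\|\le H_t$.

**Proof of Lemma 1:** By (1), (3) and (D.4), each coordinate of $\Psi_j(0,\tau)$ or $\Psi_j^*(0,\tau)$ is a finite linear combination of processes $\mathbb S_j(\alpha_0(\tau))$ and of coordinates of $\sum_{t\le j}(X_t-EX_t)$. The coefficients are continuous in $\tau$. Lemma 8 with $r=0$ and (C.5) give the moment bound. They also give asymptotic equicontinuity in $\tau$, uniformly in $s$. It remains to prove an FCLT in $s$ at finitely many levels.

For each coordinate, Lemma 4 and (C.5) give
$$
E\big[S_B^{*2}1\{S_B^*>x\sqrt{|B|}\}\big]\le|B|\,[Cx^{-2}+\kappa(x)].
$$
So the variables $S_B^{*2}/|B|$ are uniformly integrable over all intervals $B$. Summing the resulting tail bounds over intervals of length $\lceil n\delta\rceil$ shows that the normalized partial sum process is tight, with continuous limits.

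Any subsequential limit has independent increments, by mixing and continuity. A continuous process that starts at zero and has independent increments is Gaussian (Kallenberg, 2002, Theorem 13.4). Uniform integrability shows that the limit is centered and that its covariance at time $s$ is $s\Gamma$, or $s\bar\Gamma$ for the stacked process. This identifies the limit. ∎

**Proof of Lemma 2:** By (D.1) and (D.4), the centered parts of $\Psi_j(v)-\Psi_j(0)$ and $\Psi_j^*(v)-\Psi_j^*(0)$ satisfy the required bound. We expand the means.

Let $\|v\|\le r$, $x=X_t'v$ and $\Delta_t=1\{\varepsilon_t>x\}-1\{\varepsilon_t>0\}$. On $\{r\|X_t\|\le d\}$,
$$
E[\Delta_t\mid X_t]=-\int_0^xf_{t,\tau}(y)\,dy,\qquad E[\xi_t\Delta_t\mid X_t]=\int_0^x(m_t-y)f_{t,\tau}(y)\,dy.
$$
Replace these by $-f_{t,\tau}(0)x$ and $m_tf_{t,\tau}(0)x$, and multiply by $X_t$. Under Assumption 2\*, $\|X_t\|^2(1+|m_t|)\le H_t^2$. So in either setting the expected error on this event is at most
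$$
Cr\,E\big[H_t^2\min\{1,\ rH_t+\omega(rH_t)\}\big].
$$
On $\{r\|X_t\|>d\}$, the exact and the linearized terms each contribute at most $Cr\,E[H_t^21\{H_t>d/r\}]$. By uniform integrability, both bounds are $o(r)$ as $r\to0$, uniformly in $t$, $\tau$ and $v$.

Finally, by Assumptions 3 and 3\*, the partial sums of $E[f_{t,\tau}(0)X_tX_t']$ and $E[m_tf_{t,\tau}(0)X_tX_t']$ differ from $jD$ and $jM$ by $o(n)$, uniformly in $j\le n$ and $\tau$. The total deterministic error is thus an arbitrarily small multiple of $nr$ for small $r$ and large $n$. ∎

**Proof of Lemma 3:** Fix $L\ge1$, and let $N$ run through the powers of two.

First let $w_t$ be an entry of $L^{-1}X_tX_t'1\{\|X_t\|\le L\}$. By (D.2) and the Borel–Cantelli lemma, for each small $r>0$,
$$
\limsup_jj^{-1}\sup_{a\in\mathcal A_r}|\mathbb S_j(a)|\le4r\quad\text{almost surely}.
$$
With Theorem 1, this gives $\sup_\tau|\mathbb S_j(\hat\alpha_j(\tau))|=o(j)$ almost surely. If $\|a-\alpha_0(\tau)\|\le r\le d/L$, then $E[w_t1\{Y_t>X_t'a\}]$ differs from its value at $\alpha_0(\tau)$ by at most $\bar fL^2r$. Hence, with $W_t=\|X_t\|^21\{\|X_t\|>L\}$,
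$$
\limsup_j\sup_\tau\|\hat G_j(\tau)-G(\tau)\|\le\limsup_j\frac1j\sum_{t\le j}(W_t+EW_t). \tag{D.5}
$$

Next,
$$
\sum_NP\Big\{\max_{t\le N}W_t>N\Big\}\le\sum_NN\int_0^11\{q^2>N\}\le2\int_0^1q^2<\infty.
$$
By (4) with $\bar q=q^2\wedge N$,
$$
\sum_NN^{-2}\operatorname{Var}\Big(\sum_{t\le N}W_t\wedge N\Big)\le8\int_0^1\ell\sum_N\frac{(q^2\wedge N)^2}{N}\le32\Lambda.
$$
The Borel–Cantelli lemma gives $\limsup_NN^{-1}\sum_{t\le N}W_t\le\int_0^1q^21\{q>L\}$ almost surely. Since $W_t\ge0$, the right side of (D.5) is at most $3\int_0^1q^21\{q>L\}$. Let $L\to\infty$. ∎
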